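# A Short Proof of the Strong Oracle Property for the Nonparametric Box-Cox Model

Claude

*Autonomous unpublished manuscript*

Zhou and Zou showed that the regression parameter of the high-dimensional nonparametric Box-Cox model can be estimated with the strong oracle property by folded concave penalized composite probit regression. Their proof uses Brouwer's fixed-point theorem, two expansions of the score, and two general theorems on the local linear approximation algorithm. In this paper we give a short proof from first principles. We minimize the loss over a Euclidean ball and expand the score once, at the minimizer. This single identity shows that the oracle estimator exists and yields both bounds that the algorithm needs. Beyond elementary calculus and linear algebra, only Hoeffding's inequality is used. The probability bound is at least as sharp as the original one, and no signal condition is placed on the intercepts. We also correct an index range in the original statement, and show by an example that a correction is necessary.

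**Keywords:** Box-Cox model, Composite probit regression, Convexity, Local linear approximation, Strong oracle property.

## 1 Introduction

Suppose that responses $y_1,\dots,y_n$ depend on covariates $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^p$ through

$$g(y_i)=\boldsymbol x_i^\top\boldsymbol\beta^*+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. } N(0,1),\tag{1}$$

where $g$ is unknown and strictly increasing, $\boldsymbol\beta^*$ is sparse, and $p$ may be much larger than $n$. This extension of the model of Box and Cox (1964) was studied by Zhou and Zou (2024a). They dichotomize the response at several thresholds, combine the resulting probit losses, and add a folded concave penalty (Fan and Li, 2001). The estimator is computed by the local linear approximation (LLA) algorithm of Zou and Li (2008). Their main result, their Theorem 1, gives an explicit lower bound on the probability that the algorithm converges to the oracle estimator in two iterations.

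The difficulty is to show that the oracle estimator has large active coefficients and a small inactive score. Zhou and Zou, building on Fan, Xue and Zou (2014), construct a Newton-type map, verify that it sends a cube into itself, and apply Brouwer's theorem. They then expand the score a second time to treat the inactive coordinates, and bound the two failure probabilities separately.

Other ways of locating an estimator are well known. Portnoy (1984) uses the sign of the radial derivative on a sphere, and Fan and Peng (2004) use the values of the objective on a sphere. The arguments closest to ours are those of Ravikumar, Wainwright and Lafferty (2010) and Li, Scarlett, Ravikumar and Cevher (2015) for the $\ell_1$ penalty. Under eigenvalue and incoherence conditions, they expand the objective to obtain a Euclidean error bound, and then expand the gradient to control the inactive coordinates. Later work on composite probit regression and the LLA algorithm (Zhou and Zou, 2024b; Jacobson, 2024; Ham, Yu and Jacobson, 2026) addresses hypothesis testing under other sets of conditions.

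Our proof rests on two observations. First, the $\ell_\infty$ norm of the inverse Hessian, which already appears in the theorem, controls the smallest eigenvalue. The cube can therefore be replaced by the Euclidean ball that circumscribes it. This costs nothing, because the Taylor remainder is bounded through the Euclidean norm in any case. Second, it is enough to examine one point, the minimizer of the loss over that ball. One expansion there gives existence, the coordinatewise error bound and the bound on the inactive score. We need neither a fixed-point map nor an expansion of the objective. The remaining steps are not new. The block elimination and the use of Hoeffding's inequality follow Zhou and Zou, and the analysis of an LLA step follows Fan et al. (2014). We prove these steps in full.

Section 2 recalls the estimator and the algorithm. Section 3 states the results and compares them with the original theorem. Section 4 gives the example, and Section 5 is a brief discussion. The proofs are in the appendix.

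## 2 The Composite Probit Methodology

### 2.1 Estimation of $\boldsymbol\beta$

We treat the covariates as fixed. Choose nonrandom thresholds $y_0^{(1)},\dots,y_0^{(K)}$ and positive weights $w_1,\dots,w_K$ that sum to one. Let $\check y_{ki}=1$ if $y_i\ge y_0^{(k)}$ and $\check y_{ki}=-1$ otherwise. With $b_k^*=g(y_0^{(k)})$ and $e_k$ the $k$-th unit vector of $\mathbb R^K$, put

$$\mathcal B^*=\begin{pmatrix}\boldsymbol b^*\\ \boldsymbol\beta^*\end{pmatrix},\qquad \boldsymbol x_i^k=\begin{pmatrix}-e_k\\ \boldsymbol x_i\end{pmatrix},\qquad \eta_{ki}=(\boldsymbol x_i^k)^\top\mathcal B^*.$$

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Model (1) gives $\mathbb P(\check y_{ki}=1)=\Phi(\eta_{ki})$. The composite probit loss on $\mathbb R^{K+p}$ is

$$\ell(\mathcal B)=\frac1n\sum_{i=1}^n\sum_{k=1}^K w_k\,L\big(\check y_{ki}(\boldsymbol x_i^k)^\top\mathcal B\big),\qquad L=-\log\Phi .$$

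It is convex, because

$$L''(v)=\frac{\varphi(v)\{v\Phi(v)+\varphi(v)\}}{\Phi(v)^2}=\frac{\varphi(v)}{\Phi(v)^2}\int_{-\infty}^v(v-x)\varphi(x)\,dx>0.\tag{2}$$

Let $\mathcal S=\{j>K:\mathcal B_j^*\ne0\}$ index the nonzero slopes. The active set $\mathcal A=\{1,\dots,K\}\cup\mathcal S$ also contains the unpenalized intercepts. Put $s=|\mathcal A|$, so that there are $K+p-s$ inactive coordinates, as in the bound of Zhou and Zou. Let $V=\{\mathcal B:\mathcal B_{\mathcal A^c}=0\}$, and write

$$z=\nabla\ell(\mathcal B^*),\qquad H=\nabla^2\ell(\mathcal B^*).$$

As in the original theorem, the block $H_{\mathcal{AA}}$ is taken to be invertible. By (2), this means that the vectors $(\boldsymbol x_i^k)_{\mathcal A}$ span $\mathbb R^s$, and it makes $\ell$ strictly convex on $V$. The *oracle estimator* $\hat{\mathcal B}^{\rm oracle}$ is the minimizer of $\ell$ over $V$, when one exists. It is then the unique point of $V$ at which $\nabla_{\mathcal A}\ell=0$.

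### 2.2 Computing algorithm: LLA

Starting from $\hat{\mathcal B}^{(0)}=\hat{\mathcal B}^{\rm initial}$, the algorithm computes

$$\hat{\mathcal B}^{(m)}\in\arg\min_{\mathcal B}\Big\{\ell(\mathcal B)+\sum_{j>K}p'_\lambda\big(|\hat{\mathcal B}_j^{(m-1)}|\big)\,|\mathcal B_j|\Big\},\qquad m=1,2,\dots\tag{3}$$

From the definition of a folded concave penalty we use only that, for constants $a_1>0$ and $a>a_2>0$,

$$p'_\lambda(v)\ge a_1\lambda\ \text{ for } 0\le v\le a_2\lambda,\qquad p'_\lambda(v)=0\ \text{ for } v\ge a\lambda.\tag{4}$$

Set $a_0=\min\{1,a_2\}$.

## 3 Penalized Composite Probit Regression

### 3.1 The oracle estimator

For a vector, $\|\cdot\|_\infty$ and $\|\cdot\|_{\min}$ denote the largest and smallest absolute entries. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Define

$$Q_1=\max_{k,j}\lambda_{\max}\Big(\frac1n\sum_{i=1}^n|x_{ij}^k|\,(\boldsymbol x_i^k)_{\mathcal A}(\boldsymbol x_i^k)_{\mathcal A}^\top\Big),\qquad M=\max_j\frac1n\sum_{i=1}^n\Big(\sum_{k=1}^Kw_k|x_{ij}^k|\Big)^2,$$

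$$Q_2=\|H_{\mathcal{AA}}^{-1}\|_\infty,\qquad Q_3=\|H_{\mathcal A^c\mathcal A}H_{\mathcal{AA}}^{-1}\|_\infty,\qquad Q_4=\max_{k,i}\frac{\varphi(\eta_{ki})}{\Phi(\eta_{ki})\{1-\Phi(\eta_{ki})\}},$$

where $j$ runs over all $K+p$ coordinates. Let $\tau=\sup_v|L'''(v)|$. Its numerical value, about $0.3$, plays no role below. Finally, put

$$t=\min\left\{\frac1{2\tau Q_1Q_2^2s},\ \ \frac{a_1\lambda}{2(2Q_3+1)},\ \ \frac{\|\mathcal B^*_{\mathcal S}\|_{\min}-a\lambda}{2Q_2}\right\}.\tag{5}$$

The following deterministic lemma is the main step.

**Lemma 1.** *If $\|z_{\mathcal A}\|_\infty<t$ and $\|z_{\mathcal A^c}\|_\infty<a_1\lambda/2$, then the oracle estimator exists and satisfies*

$$\|\hat{\mathcal B}^{\rm oracle}_{\mathcal S}\|_{\min}>a\lambda,\qquad \|\nabla_{\mathcal A^c}\ell(\hat{\mathcal B}^{\rm oracle})\|_\infty<a_1\lambda.\tag{6}$$

### 3.2 Strong oracle property

Let $\Psi(v)=2\exp\{-2nv^2/(Q_4^2M)\}$, and define

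$$\delta_0=\mathbb P\big(\|\hat{\mathcal B}^{\rm initial}-\mathcal B^*\|_\infty>a_0\lambda\big),\qquad \delta=s\,\Psi(t)+(K+p-s)\,\Psi(a_1\lambda/2).$$

The probit Hessian depends on the labels, so $Q_2$, $Q_3$, $t$ and $\delta$ are in general random. Part (b) below allows for this.

**Theorem 1.** *Assume (4) and $\|\mathcal B_{\mathcal S}^*\|_{\min}>(a+1)\lambda$. Let $\mathcal E$ be the event that $\|\hat{\mathcal B}^{\rm initial}-\mathcal B^*\|_\infty\le a_0\lambda$ and that the oracle estimator exists and satisfies (6).*

*(a) On $\mathcal E$, we have $\hat{\mathcal B}^{(m)}=\hat{\mathcal B}^{\rm oracle}$ for every $m\ge1$. In particular, the LLA algorithm converges to the oracle estimator after two iterations.*

*(b) For every constant $\alpha\ge0$,*

$$\mathbb P\big(\mathcal E^c\cap\{\delta\le\alpha\}\big)\le\delta_0+\alpha .$$

The bound of Zhou and Zou is expressed through

$$\delta_1^{\rm cpr}=2s\exp\left(-\frac{2n}{Q_4^2M}\min\left\{\frac{a_1^2\lambda^2}{4(2Q_3+1)^2},\frac1{16\tau^2Q_1^2Q_2^4s^2}\right\}\right)+2(K+p-s)\exp\left(-\frac{na_1^2\lambda^2}{2Q_4^2M}\right),$$

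$$\delta_2^{\rm cpr}=2s\exp\left(-\frac{2n}{Q_4^2M}\min\left\{\frac1{16\tau^2Q_1^2Q_2^4s^2},\frac{(\|\mathcal B_{\mathcal A}^*\|_{\min}-a\lambda)^2}{4Q_2^2}\right\}\right).$$

**Corollary 1** (Theorem 1 of Zhou and Zou, 2024a). *Assume (4) and $\|\mathcal B_{\mathcal A}^*\|_{\min}>(a+1)\lambda$. Then $\delta\le\delta_1^{\rm cpr}+\delta_2^{\rm cpr}$ for every outcome. If $Q_2$ and $Q_3$ are nonrandom, or are replaced by nonrandom upper bounds, the LLA algorithm converges to the oracle estimator after two iterations with probability at least*

$$1-\delta_0-\delta_1^{\rm cpr}-\delta_2^{\rm cpr}.$$

The event in the original theorem is contained in our $\mathcal E$, so its deterministic assertion follows from Theorem 1(a). Theorem 1 is also somewhat stronger than the original. It has one term for the active set instead of two, the exponent involving $Q_1$ is four times larger, and the intercepts may be small or zero.

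Two points in the original statement need care.

**Remark 1.** The original statement and proof treat $Q_2$ and $Q_3$ as constants. Corollary 1 is that reading. Theorem 1(b) also covers their realized values. It shows that the probability that the algorithm fails while $\delta_1^{\rm cpr}+\delta_2^{\rm cpr}\le\alpha$ is at most $\delta_0+\alpha$.

**Remark 2.** Zhou and Zou print the maxima in $Q_1$ and $M$ over $j\in\mathcal A$. Their proof uses both for $j\in\mathcal A^c$ as well: $Q_1$ for the Taylor remainder, and $M$ in Hoeffding's inequality. We take the maxima over all $j$, as that proof requires and as in the logistic counterpart, Theorem 4 of Fan et al. (2014). With the printed ranges the statement is false, as we show next.

## 4 Analysis of an Example

Let $K=1$ and $p=2$, and let $n\ge4$ be even. Take $g(y)=y$, threshold $1$ and $\boldsymbol\beta^*=(1,0)^\top$, so that $\mathcal B^*=(1,1,0)^\top$ and $\mathcal A=\{1,2\}$. The covariates are

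$$\boldsymbol x_1=(1,n)^\top,\quad \boldsymbol x_2=(1,-n)^\top,\quad \boldsymbol x_i=(1,0)^\top\ \ (3\le i\le n/2),\quad \boldsymbol x_i=(0,0)^\top\ \ (i>n/2).$$

Use the SCAD penalty with $a=3.7$ and $\lambda=0.1$, for which $0\le p'_\lambda\le\lambda$. Start the algorithm at $\mathcal B^*$. Then the signal condition holds and $\delta_0=0$.

The first two observations have true linear predictor $0$. Their contributions to $H_{\mathcal A^c\mathcal A}$ therefore cancel whatever the labels are, and $Q_3=0$. Moreover,

$$H_{\mathcal{AA}}\succeq\min\{L''(-1),L''(0),L''(1)\}\begin{pmatrix}1&-1/2\\-1/2&1/2\end{pmatrix},$$

so $Q_2$ is bounded uniformly in $n$ and in the labels. The constant $Q_4$ does not depend on $n$. Neither do $Q_1$ and $M$, if their maxima are restricted to $\mathcal A$. With that restriction, $\delta_1^{\rm cpr}+\delta_2^{\rm cpr}\to0$ uniformly in the labels.

However, the first two labels differ with probability $1/2$. Suppose that they do. At any $\mathcal B\in V$ these two observations share a linear predictor $v$. Since $L'$ is negative and increasing,

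$$|\nabla_3\ell(\mathcal B)|=|L'(v)+L'(-v)|\ge|L'(0)|=\sqrt{2/\pi}>\lambda .$$

Hence no point of $V$ solves (3). For every such $n$, the algorithm misses the oracle estimator with probability at least $1/2$.

## 5 Discussion

We have derived the strong oracle property from one expansion of the score at a constrained minimizer. The argument also shows where each constant is needed. To place the minimizer inside the ball, it uses only $\mu=\lambda_{\min}(H_{\mathcal{AA}})\ge1/Q_2$. With radius $2\sqrt s\,t/\mu$, the same proof allows the first entry of (5) to be raised to $\mu^2/(2\tau Q_1s)$.

Some questions lie outside this paper. Like the original theorem, Theorem 1 allows any initial estimator and leaves $\delta_0$ in the bound. The estimate of $\delta_0$ for the Lasso is a separate result of Zhou and Zou, which we neither use nor reprove. Our example exploits the range of the maximum in $M$. We do not know whether the maximum in $Q_1$ alone can be restricted to $\mathcal A$; neither their proof nor ours gives this.

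## Appendix: technical proofs

### Proof of Lemma 1

The hypothesis forces $t>0$. Put $r=2Q_2\sqrt s\,t$, and let $u$ minimize $\ell(\mathcal B^*+u)$ over the compact ball $\{u\in V:\|u\|_2\le r\}$. Define $\xi\in\mathbb R^{K+p}$ by

$$\nabla\ell(\mathcal B^*+u)=Hu+\xi.\tag{7}$$

Taylor's inequality $|L'(v+h)-L'(v)-L''(v)h|\le\tau h^2/2$, applied term by term, gives for every $j$

$$|\xi_j-z_j|\le\frac{\tau}{2n}\sum_{i,k}w_k|x_{ij}^k|\big((\boldsymbol x_i^k)^\top u\big)^2\le\frac{\tau Q_1r^2}2=2\tau Q_1Q_2^2s\,t^2\le t.$$

Consequently,

$$\|\xi_{\mathcal A}\|_\infty<2t,\qquad \|\xi_{\mathcal A^c}\|_\infty<a_1\lambda/2+t.\tag{8}$$

The function $\theta\mapsto\ell(\mathcal B^*+\theta u)$ attains its minimum over $[0,1]$ at $\theta=1$, so $u^\top(Hu+\xi)\le0$. Every eigenvalue of the positive definite matrix $H_{\mathcal{AA}}^{-1}$ is at most its induced norm $Q_2$. Therefore

$$\|u\|_2^2/Q_2\le u^\top Hu\le-u^\top\xi\le\sqrt s\,\|u\|_2\,\|\xi_{\mathcal A}\|_\infty ,$$

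and (8) yields $\|u\|_2<r$. The minimizer is thus interior to the ball in $V$. Hence $\nabla_{\mathcal A}\ell(\mathcal B^*+u)=0$, and $\mathcal B^*+u$ is the oracle estimator.

The two blocks of (7) now read

$$u_{\mathcal A}=-H_{\mathcal{AA}}^{-1}\xi_{\mathcal A},\qquad \nabla_{\mathcal A^c}\ell(\hat{\mathcal B}^{\rm oracle})=\xi_{\mathcal A^c}-H_{\mathcal A^c\mathcal A}H_{\mathcal{AA}}^{-1}\xi_{\mathcal A}.$$

By (8) and (5),

$$\|u\|_\infty<2Q_2t\le\|\mathcal B_{\mathcal S}^*\|_{\min}-a\lambda,\qquad \|\nabla_{\mathcal A^c}\ell(\hat{\mathcal B}^{\rm oracle})\|_\infty<\frac{a_1\lambda}2+(2Q_3+1)t\le a_1\lambda .$$

These two inequalities give (6). □

### Proof of Theorem 1

(a) Call a vector *separated* if its entries exceed $a\lambda$ in absolute value on $\mathcal S$ and are at most $a_2\lambda$ in absolute value on $\mathcal A^c$. On $\mathcal E$, the initial estimator is separated by the signal condition and the choice of $a_0$. The oracle estimator is separated by (6). By induction, it suffices to show that a step of (3) from a separated vector has the oracle estimator as its only solution.

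By (4), such a step minimizes $F(\mathcal B)=\ell(\mathcal B)+\sum_{j\in\mathcal A^c}\omega_j|\mathcal B_j|$ with all $\omega_j\ge a_1\lambda$. Convexity of $\ell$ and $\nabla_{\mathcal A}\ell(\hat{\mathcal B}^{\rm oracle})=0$ give

$$F(\mathcal B)-F(\hat{\mathcal B}^{\rm oracle})\ge\sum_{j\in\mathcal A^c}\big(a_1\lambda-|\nabla_j\ell(\hat{\mathcal B}^{\rm oracle})|\big)\,|\mathcal B_j| .$$

By (6), the right side is positive unless $\mathcal B\in V$. On $V$ we have $F=\ell$, whose only minimizer there is the oracle estimator.

(b) We use Theorem 2 of Hoeffding (1963): if $W_1,\dots,W_n$ are independent with mean zero, and $W_i$ lies in a fixed interval of length $c_i$, then

$$\mathbb P\Big(\Big|\sum_iW_i\Big|\ge nv\Big)\le2\exp\Big(-2n^2v^2\Big/\sum_ic_i^2\Big)\qquad\text{for all } v>0 .$$

Fix $j$, and write $z_j=n^{-1}\sum_iW_i$ with $W_i=\sum_kw_kx_{ij}^k\,\check y_{ki}L'(\check y_{ki}\eta_{ki})$. The $W_i$ are independent. With $\varphi$ and $\Phi$ evaluated at $\eta_{ki}$, the variable $\check y_{ki}L'(\check y_{ki}\eta_{ki})$ equals $-\varphi/\Phi$ with probability $\Phi$ and $\varphi/(1-\Phi)$ otherwise. It has mean zero, and its two values differ by at most $Q_4$. We may therefore take $c_i=Q_4\sum_kw_k|x_{ij}^k|$, which gives

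$$\mathbb P(|z_j|\ge v)\le\Psi(v)\qquad\text{for all } v>0.\tag{9}$$

We may assume that the event $\{\delta\le\alpha\}$ is nonempty. Since $t>0$ is a function of finitely many binary labels, it has a smallest value $t_\alpha>0$ on this event, and $t_\alpha$ is nonrandom. By Lemma 1, on $\mathcal E^c\cap\{\delta\le\alpha\}$ at least one of the following holds:

$$\|\hat{\mathcal B}^{\rm initial}-\mathcal B^*\|_\infty>a_0\lambda,\qquad \|z_{\mathcal A}\|_\infty\ge t_\alpha,\qquad \|z_{\mathcal A^c}\|_\infty\ge a_1\lambda/2 .$$

By (9), the union of these events has probability at most

$$\delta_0+s\,\Psi(t_\alpha)+(K+p-s)\,\Psi(a_1\lambda/2).$$

The last two terms add up to a value that $\delta$ takes on $\{\delta\le\alpha\}$, so their sum is at most $\alpha$. □

### Proof of Corollary 1

Denote the three entries of (5) by $t_1,t_2,t_3$. Since $\Psi$ is decreasing on $[0,\infty)$ and $\|\mathcal B^*_{\mathcal S}\|_{\min}\ge\|\mathcal B^*_{\mathcal A}\|_{\min}>a\lambda$,

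$$\delta_1^{\rm cpr}=s\,\Psi(\min\{t_1/2,t_2\})+(K+p-s)\,\Psi(a_1\lambda/2),\qquad \delta_2^{\rm cpr}\ge s\,\Psi(\min\{t_1/2,t_3\}).$$

At least one of these two minima is at most $t$, so $\delta\le\delta_1^{\rm cpr}+\delta_2^{\rm cpr}$. The right side is nondecreasing in $Q_2$ and $Q_3$. Let $\alpha$ be its value at nonrandom upper bounds for them. Then $\delta\le\alpha$ always, and Theorem 1 gives the claim. □
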